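\documentclass[final,3p,times]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\SL}{\mathrm{SL}(d,\mathbb R)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\erfc}{erfc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{Example}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Stabilization of high-dimensional Gaussian switching systems under the trace condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An open-loop switching law can stabilize a family of linear subsystems only if one of them has negative trace. In each fixed dimension $d\ge2$ this condition is far from sufficient. We prove that for two or more independent Gaussian subsystems with scalar damping it is sufficient, with probability tending to one as $d\to\infty$. The optimal Lyapunov exponent then equals the least trace divided by $d$. It is approached by periodic laws, whose stability survives sufficiently small nonlinear perturbations of linear growth. The main step is a controllability theorem: if $X,Y$ are independent standard Gaussian matrices and $\rho\ge d^{-\gamma}$ with $\gamma<1/4$ fixed, then with probability tending to one switching between $X+\rho Y$ and $X-\rho Y$ produces every matrix of determinant one, up to a positive factor. For $K$ normalized independent subsystems we also show that a stability margin independent of the dimension appears at the damping threshold $1/\sqrt K$, whereas the threshold for stabilizability is $0$.
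\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Let $d\ge2$ and let $\bA=\{A_i\}_{i\in\mathcal I}$ be a bounded family of real $d\times d$ matrices. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $|\cdot|_2$ for the Hilbert--Schmidt norm. A \emph{switching law} is a piecewise constant function $u\colon\R_+\to\mathcal I$ with finitely many jumps in each bounded interval. It does not depend on the state. Such a law defines the quasi-linear system
\begin{equation}\label{eq1.1}
\dot x=A_{u(t)}x+F_{u(t)}(t,x),\qquad \|F_i(t,x)\|\le L\|x\|,
\end{equation}
where the $F_i$ are continuous. Let $\Phi_u(t)$, with $\Phi_u(0)=I$, be the fundamental matrix of the linear approximation $\dot v=A_{u(t)}v$. Liouville's formula bounds its maximal Lyapunov exponent from below:
\begin{equation}\label{eq1.2}
\blambda(u):=\limsup_{t\to+\infty}\frac1t\log\|\Phi_u(t)\|\ \ge\ \alpha_*(\bA):=\inf_{i\in\mathcal I}\frac{\tr A_i}{d}.
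\end{equation}
We call $\bA$ \emph{stabilizable} if $\blambda(u)<0$ for some $u$.

To find a stabilizing law when every subsystem is unstable is one of the basic problems of the subject \cite{LM}. A negative trace is necessary by \eqref{eq1.2}, and a Hurwitz convex combination of the $A_i$ is sufficient by averaging; see \cite{SG}. Dai, Huang and Xiao \cite{DHX} approach \eqref{eq1.1} through a Liao-type exponent of upper triangular systems. One cuts time into blocks, takes the largest integral of a diagonal entry over each block, and averages. They show that a negative value gives stability for small $L$, even when all subsystems have unstable modes, and they suggest using this exponent to choose the law. For finitely many constant triangular subsystems, however, switching achieves nothing beyond averaging, as one sees by passing to limiting occupation frequencies in the diagonal integrals. This leaves the question of how low the exponent can be made for typical subsystems, which are not triangular.

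In this paper we answer the question for the standard model of a large random system, due to May \cite{May}. A \emph{standard Gaussian matrix} has independent $N(0,1)$ entries. Take
\begin{equation}\label{eq1.3}
A_i=d^{-1/2}G_i-\mu I,\qquad i=1,\dotsc,K,
\end{equation}
where $K\ge2$ and $\mu\in\R$ are fixed and the $G_i$ are independent standard Gaussian matrices. The words \emph{with high probability} mean with probability tending to one as $d\to\infty$. If $\mu<K^{-1/2}$, the circular law shows that each subsystem, and each fixed convex combination of them, has a positive proportion of unstable eigenvalues. We prove the following.
\begin{enumerate}
\item[(i)] With high probability $\inf_u\blambda(u)=\alpha_*(\bA)$, and the infimum is approached by periodic laws with scalar monodromy. So \eqref{eq1.3} is stabilizable with high probability for every $\mu>0$.
\item[(ii)] The same formula holds with high probability for two nearly identical subsystems $d^{-1/2}(G_1\pm\rho G_2)-\mu I$, provided $\rho\ge d^{-\gamma}$ with $\gamma<1/4$ fixed. Indeed, this pair is controllable on $\SL$.
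\item[(iii)] For \eqref{eq1.3}, the largest size $L$ of perturbation that a switching law can tolerate tends to zero in probability if $\mu<K^{-1/2}$. With high probability it stays above a positive constant if $\mu>K^{-1/2}$.
\end{enumerate}
Large dimension is essential in (i). For fixed $d$, no family close to $\mathrm{diag}(1,-2,\dotsc,-2)$ is stabilizable, although all its traces are negative.

Let us compare this with earlier work. The trace condition is known to suffice in vibrational control \cite{Mee} and in stabilization by noise \cite{ACW}, where the designer chooses the exciting matrices and may give them large amplitude. The classical controllability criteria on $\SL$ \cite{JK} likewise use unbounded controls. For bounded controls the planar case is treated in \cite{AS}. In the absence of a dominated splitting, Lyapunov exponents can be equalized by small perturbations \cite{BDP,BB,BM}, but these may point in arbitrary matrix directions. Here only two given matrices are available, and only the switching instants are chosen.

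The proof has a deterministic part and a probabilistic part. The first rests on the theory of San Martin and Tonelli \cite{ST}. It shows that a pair satisfying the Lie rank condition is controllable if, for every gap between real parts of eigenvalues, two eigenvalues on opposite sides of the gap overtake each other along the segment joining the two matrices. The second part shows that for Gaussian matrices this happens at all gaps simultaneously, including those at the extreme edge of the spectrum.

Section~\ref{sec2} introduces controllable pairs and gives the deterministic criterion. Section~\ref{sec3} proves the main result, Theorem~\ref{thm3.1}. Section~\ref{sec4} treats the stability margin, and Section~\ref{sec5} contains concluding remarks.

\section{Controllable pairs}\label{sec2}

For a matrix $A$ put $A^\circ=A-(\tr A/d)I$.

\begin{defn}\label{def2.1}
Let $\mathcal S$ be the semigroup generated by $e^{tA_1^\circ}$ and $e^{tA_2^\circ}$, $t\ge0$. The pair $(A_1,A_2)$ is \emph{controllable} if $\mathcal S=\SL$.
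\end{defn}

This property is unchanged when $A_i$ is replaced by $c_iA_i-\mu_iI$ with $c_i>0$. It settles the stabilization problem completely.

\begin{thm}\label{thm2.2}
Suppose that $\bA$ contains a controllable pair. For each $\varepsilon>0$ there is a switching law $u$, periodic with some period $T$, such that
\[
\Phi_u(T)=e^{\chi T}I\quad\text{with}\quad\chi<\alpha_*(\bA)+\varepsilon .
\]
In particular $\inf_u\blambda(u)=\alpha_*(\bA)$. If $\chi<0$, then \eqref{eq1.1} is globally exponentially stable under $u$ for all sufficiently small $L$.
\end{thm}

\begin{proof}
Let $\mathcal S_n$ be the compact set of products of $n$ factors $e^{sA_1^\circ}e^{tA_2^\circ}$ with $s,t\in[0,1]$. These sets increase to $\SL$, so by Baire's theorem one of them has an interior point. Since $\mathcal S_n\mathcal S_m\subset\mathcal S_{n+m}$, their interiors cover $\SL$. Hence $\mathrm{SO}(d)\subset\mathcal S_n$ for some $n$.

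Fix $i\in\mathcal I$ and $t>0$. Write $e^{tA_i^\circ}=O_1\Sigma O_2$ with $O_1,O_2\in\mathrm{SO}(d)$ and $\Sigma$ diagonal. Let $P\in\mathrm{SO}(d)$ be a signed permutation matrix of a $d$-cycle, and put $O=O_2^{\mathrm T}PO_1^{\mathrm T}$. As $\det\Sigma=1$, we have $(P\Sigma)^d=\pm I$, and so $(Oe^{tA_i^\circ})^{2d}=I$. Use subsystem $i$ for time $t$, produce $O$ in time at most $2n$, and repeat this $2d$ times. The result is one period of a law with $\Phi_u(T)=e^{\chi T}I$, where $\chi$ is the time average of $\tr A_u/d$. Finally $\chi\to\tr A_i/d$ as $t\to\infty$.

By periodicity $\|\Phi_u(t)\Phi_u(s)^{-1}\|\le Me^{\chi(t-s)}$ for some $M$ and all $t\ge s$. Variation of constants and Gronwall's inequality give
\begin{equation}\label{eq2.1}
\|x(t)\|\le M\|x(0)\|e^{(\chi+ML)t}
\end{equation}
for every solution of \eqref{eq1.1}.
\end{proof}

In the moving frame obtained by orthonormalizing the columns of $\Phi_u(t)$, this periodic system is upper triangular, and every diagonal entry has integral $\chi T$ over a period. With periods as blocks, its Liao-type exponent is therefore $\chi$.

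We turn to a criterion for controllability. Let $r_1(g)\ge\dots\ge r_d(g)$ be the moduli of the eigenvalues of $g$. The next lemma belongs to the theory of the flag type of a semigroup \cite{ST}. We include a direct proof.

\begin{lem}\label{lem2.3}
Let $S\subset\SL$ be an open semigroup. If for each $1\le k<d$ some $g\in S$ has $r_k(g)=r_{k+1}(g)$, then $S=\SL$.
\end{lem}

\begin{proof}
Every $g\in S$ is similar to a direct sum of companion matrices. Move the roots of each companion polynomial slightly, keeping their moduli and their symmetry under conjugation, so that they become distinct with arguments in $\pi\mathbb Q$. Then take a power. Since $S$ is open, we obtain:
\begin{itemize}
\item[$(*)$] for each $g\in S$ there are $n\ge1$ and a diagonalizable $h\in S$ with eigenvalues $r_1(g)^n,\dotsc,r_d(g)^n$.
\end{itemize}

Let $\mathcal C$ be the set of complete flags $y$ such that $y\in Sx$ for every flag $x$. Clearly $S\mathcal C\subset\mathcal C$. Suppose $h\in S$ has an eigenbasis with positive nonincreasing eigenvalues. We claim that the flag $y$ of this basis lies in $\mathcal C$. By openness we may assume that the eigenvalues are distinct, so that $y$ attracts a dense set of flags under $h$. The open set $Sx$ contains such a flag $x'$. As $S^{-1}y$ is a neighborhood of $y$, it contains some $h^nx'$. This proves the claim.

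Call two flags $k$-adjacent if they differ at most in the subspace of dimension $k$. The hypothesis and $(*)$ give an $h$ whose $k$th and $(k+1)$st eigenvalues coincide. Varying the basis in the corresponding plane, we find a flag $y_k$ all of whose $k$-adjacent flags lie in $\mathcal C$. Every $y\in\mathcal C$ equals $gy_k$ for some $g\in S$, and so has the same property. Any two flags are joined by a finite chain of adjacencies. Hence $\mathcal C$ contains all flags, that is, $S$ is transitive on flags.

Choose a basis in which some $h\in S$ is $\mathrm{diag}(e^{a_1},\dotsc,e^{a_d})$ with $a\ne0$. The vectors $(\log|g_{jj}|)_j$ of the upper triangular $g\in S$ form an open additive semigroup $\Gamma$ in the hyperplane $\{\sum_jx_j=0\}$. For a permutation $\pi$, choose $g\in S$ taking the standard flag to the flag of the permuted basis, and $g'\in S$ taking it back. Then $g'h^ng$ is upper triangular. This gives $n\,\pi a+c_\pi\in\Gamma$, with $c_\pi$ independent of $n$.

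The convex hull of the vectors $\pi a$ has $0$ in its interior, relative to the hyperplane. The same is then true of the vectors $n\,\pi a+c_\pi$ for large $n$, and of nearby rational points of $\Gamma$. A nontrivial combination of these points with nonnegative integer coefficients vanishes, so $0\in\Gamma$. By $(*)$ it follows that $I\in S$. An open semigroup containing the identity of a connected group is the whole group.
\end{proof}

\begin{defn}\label{def2.4}
Fix real matrices $X,Y$ and $\rho>0$. Two eigenvalues $\lambda,\lambda'$ of $X$ with $\re\lambda>\re\lambda'$ are \emph{exchanged} if, for some $\varepsilon_0\in[-\rho,\rho]$, they continue as simple eigenvalues $\lambda(\varepsilon),\lambda'(\varepsilon)$ of $X+\varepsilon Y$ on the closed interval from $0$ to $\varepsilon_0$, and $\re\lambda(\varepsilon_0)<\re\lambda'(\varepsilon_0)$.
\end{defn}

\begin{thm}\label{thm2.5}
Let $X^\circ,Y^\circ$ generate the Lie algebra $\mathfrak{sl}(d,\R)$. Suppose that the eigenvalues of $X$ are simple, and that only conjugate ones have equal real parts. Number them so that $\re\lambda_1\ge\dots\ge\re\lambda_d$. Suppose that whenever $\re\lambda_k>\re\lambda_{k+1}$, some $\lambda_i$ with $i\le k$ is exchanged with some $\lambda_j$ with $j>k$. Then $(X+\rho Y,X-\rho Y)$ is controllable.
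\end{thm}

\begin{proof}
Let $S$ be the interior of $\mathcal S$. By Krener's accessibility theorem \cite{Kre}, the Lie algebra hypothesis implies $I\in\overline S$. Also $S\overline{\mathcal S}\subset S$, because $hg=(hgg_n^{-1})g_n$ when $g_n\in\mathcal S$ tends to $g$. Trotter's product formula gives
\[
g_\varepsilon:=\exp\bigl(\tau(X+\varepsilon Y)^\circ\bigr)\in\overline{\mathcal S}\qquad(|\varepsilon|\le\rho).
\]
We fix $\tau>0$ so small that $z\mapsto e^{\tau z}$ is injective on each of the spectra involved. Take $h\in S$ close to $I$, so that $hg_\varepsilon\in S$.

If $\lambda_k$ and $\lambda_{k+1}$ are conjugate, then so are the corresponding eigenvalues of $hg_0$, and $r_k(hg_0)=r_{k+1}(hg_0)$. Otherwise consider the two exchanged eigenvalues. Being simple along a compact interval, they yield continuous branches of eigenvalues of $hg_\varepsilon$. At $\varepsilon=0$ the first has modulus at least $r_k$, and the second has modulus at most $r_{k+1}$. If $r_k>r_{k+1}$ held along the whole interval, these inequalities would persist up to $\varepsilon_0$. But there the order of the two moduli is reversed. So Lemma~\ref{lem2.3} applies.
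\end{proof}

\begin{Example}\label{ex2.6}
Let
\[
A_1=\begin{bmatrix}1&0\\0&-2\end{bmatrix},\qquad A_2=\begin{bmatrix}10&-3\\3&10\end{bmatrix}.
\]
For $0\le p\le1$, the matrix $(1-p)A_1+pA_2$ has trace $21p-1$ and determinant $117p^2-6p-2$, so it is never Hurwitz. But $A_1^\circ,A_2^\circ$ generate $\mathfrak{sl}(2,\R)$, and $X=(A_1+A_2)/2$ has nonreal eigenvalues. Thus the pair is controllable and $\inf_u\blambda(u)=-1/2$.
\end{Example}

\section{A criterion of stabilizability in high dimension}\label{sec3}

In this section we verify the hypotheses of Theorem~\ref{thm2.5} for Gaussian matrices.

\begin{thm}\label{thm3.1}
Fix $0<\gamma<1/4$, and let $X,Y$ be independent standard Gaussian $d\times d$ matrices. With high probability, the pair $(X+\rho Y,X-\rho Y)$ is controllable for every $\rho\ge d^{-\gamma}$.
\end{thm}

We use four known facts about the spectrum $\Lambda$ of $X$. Put
\[
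\mathsf e(z,w)=e^{-(|z|^2+|w|^2)/2}\sum_{j=0}^{d-2}\frac{(z\bar w)^j}{j!},\qquad R(z)=\mathsf e(z,z)\le1,\qquad \ell=\sqrt{\log d},\qquad H=d^{1/4}\ell^{-1/2}.
\]
\begin{enumerate}
\item[(G1)] \emph{Schur form} \cite{Ede}. Almost surely the eigenvalues are simple, and only conjugate ones have equal real parts. Condition on $\Lambda$ and order the classes $\{\zeta,\bar\zeta\}$ in any way. Then $X$ is, in law, orthogonally similar to a block upper triangular matrix with independent blocks. The entries above the diagonal blocks are independent $N(0,1)$ variables. A diagonal block $D_j$ is either a real eigenvalue, or a real $2\times2$ matrix unitarily similar to $\left[\begin{smallmatrix}\zeta&\beta_j\\0&\bar\zeta\end{smallmatrix}\right]$. Here $\beta_j>0$ has density proportional to $\beta e^{-\beta^2/2}(\beta^2+4(\im\zeta)^2)^{-1/2}$, so its moments are bounded uniformly in $\zeta$. The order is arbitrary because the Jacobian of each deflation step depends only on the block removed and on the remaining spectrum.

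\item[(G2)] \emph{Correlation functions} (\cite{FN,BS}, and \cite{SW} for odd $d$). The eigenvalues in the open upper half-plane have correlation functions $\varrho_n=\mathrm{Pf}[\mathsf K(z_i,z_j)]_{i,j\le n}$. Up to constant factors of modulus one, the entries of the $2\times2$ matrix $\mathsf K(z,w)$ are $\mathsf s(z,w)$, $\mathsf s(z,\bar w)$, $\mathsf s(\bar z,w)$ and $\mathsf s(\bar z,\bar w)$, where
\[
\mathsf s(z,w)=\frac{\mathrm i(\bar w-z)}{\sqrt{2\pi}}\,e^{-(z^2+\bar w^2)/2}\sqrt{\erfc(\sqrt2|\im z|)\erfc(\sqrt2|\im w|)}\ \sum_{j=0}^{d-2}\frac{(z\bar w)^j}{j!},
\]
and $\varrho_1(z)=\mathsf s(z,z)$. Since $e^{y^2}\erfc y\asymp(1+y)^{-1}$ for $y\ge0$,
\begin{equation}\label{eq3.1}
|\mathsf s(z,w)|\asymp\frac{|z-\bar w|\,|\mathsf e(z,w)|}{\sqrt{(1+|\im z|)(1+|\im w|)}}.
\end{equation}

\item[(G3)] With high probability $\|X\|\le3\sqrt d$, and no real eigenvalue exceeds $\sqrt d+\ell/4$. The latter follows from the density of real eigenvalues found in \cite{EKS}, which is at most $R(x)$ plus the $\chi_d$ density at $|x|$; see also \cite{RS}.

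\item[(G4)] \emph{Local circular law} \cite{TV}. Fix $\theta>0$. With high probability, for all $|z|\le3\sqrt d$ and $r\ge1$, the number of eigenvalues in the disk $B(z,r)$ differs from $\pi^{-1}\mathrm{area}\bigl(B(z,r)\cap B(0,\sqrt d)\bigr)$ by at most $d^\theta r$.
\end{enumerate}

Neighboring eigenvalues are typically at distance about one, but their real parts are far more densely packed. Two eigenvalues that are far apart can therefore be exchanged by a very small motion. The first lemma makes this precise. For $\lambda\in\Lambda$ define
\[
\Xi(\lambda)=\prod_{\zeta\in\Lambda\setminus\{\lambda\}}\bigl(1+|\lambda-\zeta|^{-3}\bigr),\qquad
\Psi(\lambda)=\prod_{c\not\ni\lambda}\Bigl(1+\sum_{\zeta\in c}|\lambda-\zeta|^{-2}\Bigr),
\]
where $c$ runs over the classes $\{\zeta,\bar\zeta\}\subset\Lambda$. The quantity $\Xi$ measures crowding, and $\Psi$ will bound the squared speed of $\lambda$ from below.

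\begin{lem}\label{lem3.2}
For each integer $m\ge1$ there are $\eta>0$ and $C$ such that the following holds for all $d$, $\rho>0$ and $0<b<1$. Condition on $\Lambda$. Let $\lambda_1,\lambda_1',\dotsc,\lambda_m,\lambda_m'\in\Lambda$ have imaginary parts and mutual distances at least $1/b$. Suppose that each of them satisfies $\Xi\le b^{-\eta}$ and $\Psi\ge\rho^{-2}$, and that
\[
0<\re\lambda_i-\re\lambda_i'\le b^9\qquad(1\le i\le m).
\]
Then, with conditional probability at least $1-Cb^m$, some $\lambda_i$ is exchanged with $\lambda_i'$.
\end{lem}

\begin{proof}
Constants depend only on $m$. We may assume that $b$ is small and $\eta\le1$. Let $\lambda$ be one of the $2m$ eigenvalues. Since $\Xi(\lambda)\le1/b$, every other eigenvalue is at distance at least $b^{1/3}\ge8b$ from it. Let $P$ be the spectral projection of $X$ at $\lambda$, and set
\[
\Pi_\lambda=P+\bar P,\qquad\kappa=\kappa_\lambda=|\Pi_\lambda|_2,\qquad\Theta=\max_{|z-\lambda|\le2b}\bigl|(z-\lambda)(z-X)^{-1}\bigr|_2 .
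\]

\emph{Step 1: the resolvent near $\lambda$.} We show that, outside an event of probability $Cb^m$,
\begin{equation}\label{eq3.2}
\Theta\le\kappa/b\quad\text{and}\quad\kappa\ge b/\rho .
\end{equation}
We use a recursion in the Schur form, of the kind applied to eigenvector overlaps in \cite{CM,BD}.

Put the block of $\lambda$ first in (G1), and let $0<|z-\lambda|\le4b$. For $j\ge2$ let $\zeta_j$ be the eigenvalue of $D_j$ with $\im\zeta_j\ge0$, and let $t_j=|\lambda-\zeta_j|^{-1}$. The number $a_j(z)=\E|(z-D_j)^{-1}|_2^2$ equals $|z-\zeta_j|^{-2}$ if $\zeta_j$ is real. Otherwise it equals
\[
|z-\zeta_j|^{-2}+|z-\bar\zeta_j|^{-2}+\E\beta_j^2\,|z-\zeta_j|^{-2}|z-\bar\zeta_j|^{-2}.
\]
As $|z-\bar\zeta_j|\ge\max(1,|z-\zeta_j|)$, we have $a_j\le Ct_j^2$ and $|\nabla a_j|\le Ct_j^3$. Put $\phi(z)=\prod_{j\ge2}(1+a_j(z))$. Using $b\sum_jt_j^3\le b\,\Xi(\lambda)\le1$, we get
\begin{equation}\label{eq3.3}
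\phi(z)\asymp\phi(\lambda)\ge\Psi(\lambda),\qquad\prod_{j\ge2}\bigl(1+a_j(z)^2\bigr)\le\Xi(\lambda)^C .
\end{equation}

Let $T_j$ be the principal submatrix formed by the first $j$ blocks, let $N_j$ be the block column above $D_j$, and put $Z_j=1+|(z-T_j)^{-1}|_2^2$. Block inversion gives
\[
Z_j=Z_{j-1}+|(z-D_j)^{-1}|_2^2+\bigl|(z-T_{j-1})^{-1}N_j(z-D_j)^{-1}\bigr|_2^2 .
\]
For fixed matrices $U,V$ we have $\E|UN_jV|_2^2=|U|_2^2|V|_2^2$. Hence $Z_j=Z_{j-1}(1+a_j\xi_j)$, where $\xi_j\ge0$ has mean one given $T_{j-1}$. Every conditional moment of $\xi_j$ is bounded by a constant. Indeed, $|(z-D_j)^{-1}|_2^2\le(1+\beta_j^2)a_j$, with $\beta_j=0$ for a real eigenvalue, and the $L^p$ norm of a nonnegative Gaussian quadratic form is at most $C_p$ times its mean.

For such a variable $\xi$, and all $a\ge0$ and $p\ge1$,
\[
\E(1+a\xi)^{\pm p}\le(1+a)^{\pm p}(1+a^2)^{C_p}.
\]
For $a\le1$ this follows from Taylor's formula in the centered variable $a(\xi-1)/(1+a)\ge-1/2$. For $a>1$ it follows from $1\le1+a\xi\le(1+a)(1+\xi)$. We also have $1\le|z-\lambda|^2Z_1\le3+\beta_1^2$. Iterating and using \eqref{eq3.3}, we obtain
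\begin{equation}\label{eq3.4}
\E\left(\frac{W(z)}{\phi(\lambda)}\right)^{\pm p}\le C_p\,\Xi(\lambda)^{C_p},\qquad W(z):=|z-\lambda|^2\bigl(1+|(z-X)^{-1}|_2^2\bigr).
\end{equation}

By Cauchy's formula, $\Theta$ is at most twice the mean of $W^{1/2}$ on the circle $|z-\lambda|=4b$. As $z\to\lambda$, we have $W(z)\to|P|_2^2=|P\Pi_\lambda|_2^2\le(1+\beta_1^2)\kappa^2$. So \eqref{eq3.4}, Fatou's lemma and the Cauchy--Schwarz inequality give
\[
\E\bigl(\Theta^2/\phi(\lambda)\bigr)^p+\E\bigl(\phi(\lambda)/\kappa^2\bigr)^p\le C_p\,\Xi(\lambda)^{C_p}.
\]
Take $p=m+1$, and fix $\eta$ with $\eta C_p\le1$. By Markov's inequality, $\Theta^2\le\phi(\lambda)/b$ and $\kappa^2\ge b\phi(\lambda)$ outside an event of probability $Cb^m$. Since $\phi(\lambda)\ge\rho^{-2}$, this proves \eqref{eq3.2}.

\emph{Step 2: linear motion of $\lambda$.} Condition on an $X$ satisfying \eqref{eq3.2}. By the Cauchy--Binet formula,
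\[
\det(z-X-\varepsilon Y)=\frac{\det(z-X)}{z-\lambda}\Bigl(z-\lambda+\sum_{j=1}^d(-\varepsilon)^j\psi_j(z)\Bigr),
\]
where
\[
\psi_j(z)=(z-\lambda)\sum_{|I|=|J|=j}\det\bigl[(z-X)^{-1}\bigr]_{IJ}\det Y_{JI}.
\]
The first identity shows that each $\psi_j$ is holomorphic for $|z-\lambda|<8b$. The minors of $Y$ of order $j$ are orthogonal in $L^2$ and have variance $j!$. For any matrix $U$, the squared moduli of its minors of order $j$ add up to at most $|U|_2^{2j}/j!$. Therefore
\[
\|\psi_j(z)\|_{L^2}\le2b\Bigl(\frac{\kappa}{2b^2}\Bigr)^j\qquad\text{for }|z-\lambda|=2b.
\]
A Gaussian polynomial $f$ of degree $j$ satisfies $\|f\|_{L^p}\le p^{j/2}\|f\|_{L^2}$ for $p\ge2$ \cite[Chapter~5]{Jan}. By Cauchy's formula, $M_j=\max_{|z-\lambda|\le b}|\psi_j|$ thus has $L^p$ norm at most $4b\bigl(\sqrt p\,\kappa/(2b^2)\bigr)^j$. Markov's inequality, summed over $j$, shows that outside an event of probability $Cb^m$,
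\[
M_j\le b(\kappa/b^3)^j\quad\text{for all }j\ge1.
\]
For complex $|\varepsilon|\le b^3/(3\kappa)$ we then have $\sum_j|\varepsilon|^jM_j\le b/2$. By Rouch\'e's theorem, $X+\varepsilon Y$ has exactly one eigenvalue $\lambda(\varepsilon)$ in $B(\lambda,b)$, and it is simple. It is holomorphic in $\varepsilon$, with derivative $\tr(PY)$ at $0$. Its $n$th Taylor coefficient has modulus at most $b(3\kappa/b^3)^n$ for $n\ge1$. Consequently
\begin{equation}\label{eq3.5}
\Bigl|\re\lambda(\varepsilon)-\re\lambda-\frac\varepsilon2\tr(\Pi_\lambda Y)\Bigr|\le18b^9\qquad\text{for real }|\varepsilon|\le b^7/\kappa_\lambda .
\end{equation}

\emph{Step 3: the velocities are nondegenerate.} Let $\lambda,\lambda'$ be any two of the $2m$ eigenvalues, and put their blocks first and second in (G1). The range of $\Pi_\lambda$ is the first coordinate plane. The range of $\Pi_{\lambda'}$ is $\{(Vv,v,0):v\in\R^2\}$, where $VD_2-D_1V=N_2$. Now
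\[
|VD_2-D_1V|_2\ge(1/b-\beta_1-\beta_2)|V|_2,
\]
so $\|V\|\le1/(4m)$ outside an event of probability $Cb^m$. Comparing the two projections column by column gives $|\tr(\Pi_\lambda^{\mathrm T}\Pi_{\lambda'})|\le\|V\|\kappa_\lambda\kappa_{\lambda'}$. Outside an event of probability $Cb^m$, the Gram matrix of the $2m$ matrices $\Pi_\lambda/\kappa_\lambda$ is therefore at least $I/2$.

Put $\kappa_i^*=\max(\kappa_{\lambda_i},\kappa_{\lambda_i'})$ and
\[
v_i=\frac1{2\kappa_i^*}\tr\bigl((\Pi_{\lambda_i}-\Pi_{\lambda_i'})Y\bigr).
\]
Given such an $X$, the vector $(v_i)$ is Gaussian with covariance at least $I/8$. So, outside an event of probability $Cb^m$, some $|v_i|\ge b$. Take $\varepsilon_0=-\mathrm{sign}(v_i)\,b^7/\kappa_i^*$. Then $|\varepsilon_0|\le\rho$ by \eqref{eq3.2}, and \eqref{eq3.5} gives
\[
\re\lambda_i(\varepsilon_0)-\re\lambda_i'(\varepsilon_0)\le b^9-b^8+36b^9<0.\qedhere
\]
\end{proof}

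The second lemma supplies uncrowded eigenvalues. Let $\Xi_0(\lambda)$ be the part of the product $\Xi(\lambda)$ with $|\zeta-\lambda|<d^{1/5}$. For a Borel set $U\subset\mathbb C$ write $|U|_R=\int_UR$.

\begin{lem}\label{lem3.3}
Fix $\sigma\ge1$ and an integer $q\ge1$. Let $\Omega\subset\{\im z\ge H/\sigma\}$ have diameter at most $\sigma H$. Let $U_1,\dotsc,U_q\subset\Omega$ be Borel sets at mutual distances greater than $2d^{1/5}$. For large $d$, with $c,C>0$ depending only on $\sigma$ and $q$:
\begin{enumerate}
\item[\rm(a)] $\varrho_2(z,w)\le CR(z)R(w)$ for $z,w\in\Omega$;
\item[\rm(b)] $\mathbb P(U_1\cap\Lambda=\emptyset)\le\exp(-c|U_1|_R)$;
\item[\rm(c)] $\mathbb P(\text{every $U_i$ contains an eigenvalue with }\Xi_0\ge t)\le C\prod_{i=1}^q\bigl(t^{-1/3}|U_i|_R\bigr)$ for all $t>0$.
\end{enumerate}
\end{lem}

\begin{proof}
The Cauchy--Schwarz inequality and the orthogonality of monomials give
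\[
|\mathsf e(z,w)|^2\le R(z)R(w),\qquad\int_{\mathbb C}|\mathsf e(z,w)|^2\,d^2w=\pi R(z).
\]
On the $d^{1/5}$-neighborhood of $\Omega$, \eqref{eq3.1} bounds the entries of $\mathsf K(z,w)$ by $C(|\mathsf e(z,w)|+|\mathsf e(z,\bar w)|)$, and gives $\varrho_1\ge cR$. The square of a Pfaffian is a determinant, so on this neighborhood Hadamard's inequality yields
\begin{equation}\label{eq3.6}
\varrho_n(z_1,\dotsc,z_n)\le(Cn)^{n/2}\prod_{i=1}^nR(z_i).
\end{equation}
This contains (a).

For (b), let $n_1=\#(U_1\cap\Lambda)$ and $0<t<1$. The Fredholm Pfaffian expansion gives
\[
\bigl(\E(1-t)^{n_1}\bigr)^2=\det(I-t\mathcal K).
\]
Here $\mathcal K$ is the finite rank operator on $L^2(U_1)^2$ with kernel $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]^{-1}\mathsf K$; compare \cite{RS,CESX}. We have $\tr\mathcal K=2\int_{U_1}\varrho_1\ge c|U_1|_R$ and $|\mathcal K|_2^2\le C|U_1|_R$. Applying $|1-\tau|\le\exp(-\re\tau+|\tau|^2/2)$ to the eigenvalues of $t\mathcal K$, we get
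\[
|\det(I-t\mathcal K)|\le\exp\bigl((-ct+Ct^2)|U_1|_R\bigr).
\]
A small fixed $t$ gives (b).

For (c), put $g(w)=(1+|w|^{-3})^{1/3}-1$ for $|w|<d^{1/5}$, and $g=0$ elsewhere. Its integral is bounded by an absolute constant. For eigenvalues $z_i\in U_i$,
\[
\prod_{i=1}^q\Xi_0(z_i)^{1/3}=\prod_{\zeta\in\Lambda\setminus\{z_1,\dotsc,z_q\}}\Bigl(1+\sum_{i=1}^qg(\zeta-z_i)\Bigr).
\]
Expand the product, sum over the $z_i$, and apply \eqref{eq3.6} with $R\le1$. This gives
\[
\E\prod_{i=1}^q\ \sum_{z\in U_i\cap\Lambda}\Xi_0(z)^{1/3}\le\prod_{i=1}^q|U_i|_R\ \sum_{n\ge0}\frac{(C(q+n))^{(q+n)/2}C^n}{n!}.
\]
The series converges, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3.1}]
The pairs that generate $\mathfrak{sl}(d,\R)$ form a Zariski open set. It is nonempty: take a diagonal matrix whose entries have distinct differences, and a matrix with no zero entry off the diagonal. By (G1), it remains to check the exchange hypothesis of Theorem~\ref{thm2.5}. It suffices to do so for $\rho=d^{-\gamma}$. Call a nonempty interval $(\re\lambda_{k+1},\re\lambda_k)$ a \emph{gap}. By the symmetry $(X,Y)\mapsto(-X,-Y)$, we need only treat gaps that meet $(0,\infty)$.

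\emph{Step 1: distant eigenvalues.} Fix $\theta>0$ with $\theta<1/10$ and $1/2-3\theta>2\gamma$. Let $\mathcal E$ be the event that the spectral radius is at most $3\sqrt d$ and that the statements on $\Lambda$ in (G3) and (G4) hold. It depends only on $\Lambda$ and has high probability.

On $\mathcal E$, take an eigenvalue with $|\lambda|\le\sqrt d+\ell$, and let $n(r)$ count the eigenvalues in $B(\lambda,r)$. Then $n(r)\le2r^2$ for $r\ge d^\theta$, and $n(r)\ge(1/2-o(1))r^2$ for $d^{2\theta}\le r\le d^{1/2-\theta}$. Integration by parts gives
\[
\sum_{|\zeta-\lambda|\ge d^{1/5}}|\zeta-\lambda|^{-3}=o(1),\qquad
\sum_{|\zeta-\lambda|\ge d^{2\theta}}|\zeta-\lambda|^{-2}\ge\bigl(\tfrac12-3\theta-o(1)\bigr)\log d.
\]
Each term of the second sum is $o(1)$. Hence, for large $d$,
\begin{equation}\label{eq3.7}
\Xi(\lambda)\le2\,\Xi_0(\lambda)\quad\text{and}\quad\Psi(\lambda)\ge\rho^{-2}.
\end{equation}
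All eigenvalues selected below satisfy $|\lambda|\le\sqrt d+\ell$.

\emph{Step 2: the density profile.} The function $R$ is radial, and $R(r)=\int_r^\infty f$ with $f(r)=2r^{2d-3}e^{-r^2}/(d-2)!$. The derivative $(\log f)'$ is decreasing, and equals $-4s+O((1+s^2)/\sqrt d)$ at $r=\sqrt d+s$ for $|s|\le2\ell$. With Stirling's formula this gives
\begin{align}
R(r)&\asymp(1+s)^{-1}e^{-2s^2}&&\text{if }s=\max(r-\sqrt d,0)\le\ell,\label{eq3.8}\\
R(r+t)&\le e^{-\ell t/2}R(r)&&\text{if }r\ge\sqrt d+\ell/4,\ t\ge0.\label{eq3.9}
\end{align}
For $x\ge0$ define the decreasing function $\nu(x)=HR(x)/\ell$. Fix a large number $M$, and define $x_*$ by $\nu(x_*)=M$. By \eqref{eq3.8}, $x_*=\sqrt d+(8^{-1/2}+o(1))\ell$. Since $H^2/\sqrt d=1/\ell$, \eqref{eq3.8} also gives
\begin{equation}\label{eq3.10}
R(z)\asymp R(x)\quad\text{if }0\le x\le x_*,\ |\re z-x|\le2/\ell,\ H\le\im z\le2H.
\end{equation}
The constants $c,C$ below do not depend on $M$ or $d$.

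\emph{Step 3: gaps that meet $[0,x_*]$.} Set $x_0=0$. As long as $x_j\le x_*$, define
\[
\nu_j=\nu(x_j),\qquad w_j=\frac{\log^2\nu_j}{\ell\nu_j},\qquad x_{j+1}=x_j+w_j,\qquad b_j=(3w_j)^{1/9}.
\]
Since $M\le\nu_j\le d^{1/4}$, we have $w_j\le1/\ell$ and $d^{-1/30}\le b_j\le2\nu_j^{-1/18}$. Take $m=180$, the corresponding $\eta$ from Lemma~\ref{lem3.2}, and an integer $q>540/\eta$.

Over each of the intervals $[x_j-w_j,x_j]$ and $[x_{j+1},x_{j+1}+w_j]$ place $m+q$ rectangles of width $w_j$ and height $cH$. Place them between heights $H$ and $2H$, so that all $2(m+q)$ rectangles are at mutual distances at least $cH$. By \eqref{eq3.10}, each rectangle $U$ has $|U|_R\asymp\log^2\nu_j$. By Lemma~\ref{lem3.3}, the probability that some rectangle is empty, or that $q$ of them contain an eigenvalue with $2\Xi_0>b_j^{-\eta}$, is at most
\[
Ce^{-c\log^2\nu_j}+C\bigl(b_j^{\eta/3}\log^2\nu_j\bigr)^q\le C\nu_j^{-10}.
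\]
If neither happens and $\mathcal E$ holds, \eqref{eq3.7} lets us select $m$ eigenvalues on each side, as a function of $\Lambda$, that satisfy Lemma~\ref{lem3.2} with $b=b_j$. Outside a further event of probability $Cb_j^m\le C\nu_j^{-10}$, an eigenvalue with real part at least $x_{j+1}$ is then exchanged with one of real part at most $x_j$. This takes care of every gap that meets $[x_j,x_{j+1}]$.

We add up the failure probabilities. As $\ell w_j\nu_j\ge1$ and $\nu$ is decreasing,
\[
\sum_j\nu_j^{-10}\le M^{-10}+\ell\int_0^{x_*}\nu(x)^{-9}\,dx.
\]
For $x\le\sqrt d+\ell/4$ we have $\nu(x)\ge d^{1/8-o(1)}$ by \eqref{eq3.8}, so this range contributes $o(1)$. In the remaining range $\nu(x)\ge Me^{\ell(x_*-x)/2}$ by \eqref{eq3.9}. The total failure probability in this step is thus at most $CM^{-9}+o(1)$.

\emph{Step 4: gaps to the right of $x_*$.} The scales $1/\ell$ and $H$ are those of the rightmost eigenvalues; see \cite{CESX}. On $\mathcal E$, all eigenvalues with real part at least $x_*$ are nonreal. If $z=x+\mathrm iy$ has $x\ge x_*$, $y>0$ and $|z|\le3\sqrt d$, then $|z|\ge x+y^2/(6\sqrt d)$. By \eqref{eq3.1} and \eqref{eq3.9},
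\[
\varrho_1(z)\le CR(z)\le CM\frac\ell H\exp\Bigl(-\frac{\ell(x-x_*)}2-\frac{y^2}{12H^2}\Bigr).
\]
So there is $\sigma=\sigma(M)$ such that, with probability at least $1-1/M-o(1)$, the upper half-plane contains at most $\sigma$ of these eigenvalues, and all of them lie in
\[
U=[x_*,x_*+\sigma/\ell]\times[H/\sigma,\sigma H/2].
\]
Moreover $|U|_R\le CM$. Take $m=1$, the corresponding $\eta$, and $b=(\sigma/\ell)^{1/9}$, which tends to zero. By Lemma~\ref{lem3.3}(c), with high probability every eigenvalue in $U$ has $2\Xi_0\le b^{-\eta}$. By Lemma~\ref{lem3.3}(a), the expected number of pairs of eigenvalues in $U$ at distance less than $1/b$ is $O(b^{-2}\ell/H)=o(1)$, for fixed $M$. Now apply Lemma~\ref{lem3.2} to each of the at most $\sigma^2$ pairs of eigenvalues in $U$. Outside an event of probability $o(1)$, every such pair is exchanged. This takes care of the remaining gaps.

Altogether, the hypothesis of Theorem~\ref{thm2.5} fails with probability at most $C/M+o(1)$. Since $M$ is arbitrary, the theorem follows.
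\end{proof}

\begin{cor}\label{cor3.4}
For the family \eqref{eq1.3}, with high probability
\[
\inf_u\blambda(u)=\min_{1\le i\le K}\frac{\tr A_i}{d},
\]
and the following are equivalent: some $A_i$ has negative trace; $\bA$ is stabilizable; some periodic law makes \eqref{eq1.1} globally exponentially stable for all sufficiently small $L$. The probability that $\bA$ is stabilizable tends to $0$ if $\mu<0$, to $1-2^{-K}$ if $\mu=0$, and to $1$ if $\mu>0$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm3.1} with $\rho=1$ to the independent matrices $(G_1\pm G_2)/\sqrt2$, and then use Theorem~\ref{thm2.2} and \eqref{eq1.2}. The numbers $\tr A_i/d$ are independent with law $N(-\mu,d^{-2})$, which gives the limits.
\end{proof}

\begin{Example}\label{ex3.5}
Let $A_\pm=d^{-1/2}(X\pm d^{-1/5}Y)-I/100$. For large $d$, with high probability, the two subsystems differ in norm by $O(d^{-1/5})$, and more than $49$ percent of the eigenvalues of each are unstable. Nevertheless, by Theorems~\ref{thm3.1} and~\ref{thm2.2}, with high probability some periodic switching between them makes every solution decay exponentially.
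\end{Example}

\section{The stability margin}\label{sec4}

We now ask how large the perturbation in \eqref{eq1.1} may be. Let $\bdelta(\bA)$ be the supremum of those $L\ge0$ for which a single switching law makes \eqref{eq1.1} globally exponentially stable for all continuous $F_i$ with $\|F_i(t,x)\|\le L\|x\|$. Put $\bdelta(\bA)=0$ if there is no such $L$. By Corollary~\ref{cor3.4}, for $\mu>0$ the margin of \eqref{eq1.3} is positive with high probability. Its size has a second threshold.

\begin{thm}\label{thm4.1}
Let $\bA$ be the family \eqref{eq1.3}. If $\mu<K^{-1/2}$, then $\bdelta(\bA)\to0$ in probability. If $\mu>K^{-1/2}$, there is $c=c(\mu,K)>0$ such that $\bdelta(\bA)\ge c$ with high probability.
\end{thm}

\begin{proof}
Put $B_i=d^{-1/2}G_i$ and $\alpha=3+|\mu|$. With high probability $\|B_i\|\le3$ and $\|A_i\|\le\alpha$ for all $i$. For $T\ge1$ write $s=TK^{-1/2}$.

First let $\mu<K^{-1/2}$. Expanding the exponentials gives $e^{\mu T}\Phi_u(T)=\sum_wc_wB_w$. Here $B_w$ is the product of the $B_i$ along a word $w$, the coefficients $c_w$ are nonnegative, and $\sum_{|w|=n}c_w=T^n/n!$. The series converges in norm, uniformly in $u$ and $d$. For fixed words, $d^{-1}\tr(B_w^{\mathrm T}B_{w'})$ tends in probability to $1$ if $w=w'$ and to $0$ otherwise, by asymptotic freeness \cite{Voi}. So, for fixed $T$ and uniformly in $u$,
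\[
e^{2\mu T}\|\Phi_u(T)\|^2\ge\sum_wc_w^2-o(1)\ge\sum_{n\ge0}\Bigl(\frac{s^n}{n!}\Bigr)^2-o(1)\ge\frac{ce^{2s}}{1+s}-o(1).
\]
The second inequality is Cauchy--Schwarz over the $K^n$ words of length $n$. Given $L>0$, put $\eta=\min(1/2,Le^{-2\alpha}/4)$. We can now fix $T$ such that, with high probability, $\|\Phi_u(T)\|\ge1/\eta$ for every $u$.

We destabilize an arbitrary law $u$ by Millionshchikov's rotation method \cite{Mil}. Let $x_0\ne0$. Choose a unit vector $\xi$ with $\|\Phi_u(T)\xi\|\ge1/\eta$ and $\langle\Phi_u(T)\xi,\Phi_u(T)x_0\rangle\ge0$. Let $\vartheta$ be a smooth function rising from $0$ to $1$, with $0\le\vartheta'\le2$ and $\vartheta'$ supported in $(0,1)$. Put
\[
x(t)=\Phi_u(t)\bigl(x_0+\eta\|x_0\|\vartheta(t)\xi\bigr),\qquad0\le t\le T.
\]
Then $\|x(T)\|\ge\|x_0\|$. The function $v=(\dot x-A_ux)/\|x\|$ is continuous, vanishes outside $(0,1)$, and has norm at most $4\eta e^{2\alpha}\le L$. Repeat the construction on each interval $[nT,(n+1)T]$. With $F_i(t,x)=\|x\|v(t)$, we obtain a solution of \eqref{eq1.1} that does not tend to zero. Hence $\bdelta(\bA)\le L$ with high probability.

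Now let $\mu>K^{-1/2}$. The matrix $B=K^{-1/2}\sum_iB_i$ has the law of $B_1$. By the theorem of Bai and Yin \cite{BY}, $\|B^n\|\le n+1+o(1)$ in probability for each fixed $n$. The average $\bar A=K^{-1/2}B-\mu I$ of the subsystems therefore satisfies
\[
\|e^{T\bar A}\|\le(1+s)e^{s-\mu T}+o(1).
\]
Fix $T$ such that this is at most $1/4$ with high probability. Let $u$ run through the $K$ subsystems cyclically, $n$ times in each interval of length $T$, with equal durations. The error in Trotter's formula is at most $C(\alpha,T)/n$. So $\|\Phi_u(T)\|\le1/2$ for an $n$ independent of $d$. Then \eqref{eq2.1} holds with $\chi=-T^{-1}\log2$ and with $M$ independent of $d$, which proves the second statement.
\end{proof}

\section{Concluding remarks}\label{sec5}

We have determined the optimal exponent of open-loop switching among large Gaussian subsystems; see Theorem~\ref{thm3.1} and Corollary~\ref{cor3.4}. In comparison with the criterion of \cite{DHX} and with averaging, two points stand out.
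\begin{enumerate}
\item[(1)] With high probability the trace condition is both necessary and sufficient. It needs no triangular structure and no stable combination of subsystems.
\item[(2)] For \eqref{eq1.3}, switching succeeds throughout the range $0<\mu<K^{-1/2}$, where each fixed average is unstable. In this range every switching law has a margin that vanishes as the dimension grows.
\end{enumerate}

The proof uses Gaussian entries and time-invariant linear parts. It gives no bound on the period or the dwell times of the stabilizing law in Theorem~\ref{thm2.2}. We do not claim that the exponent $1/4$ in Theorem~\ref{thm3.1} is optimal, and Theorem~\ref{thm4.1} leaves the case $\mu=K^{-1/2}$ open.

\end{document}
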